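# Sharp decay rates for over-relaxation and inertia in a Halpern–Tseng algorithm on classes of 2-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed inertial Halpern–Tseng algorithm of Adamu, Kumam, Kitkuan and Padcharoen was analysed for relaxation parameters $\theta_n\le1$, but tested with $\theta_n=\frac{n+2}{n+1}$. We determine how slowly $\theta_n$ may approach $1$ from above. Suppose that the anchoring parameters $\gamma_n$ decrease to $0$ with $n\gamma_n$ nondecreasing. Let $\theta_n\ge1$ and inertial parameters $\alpha_n\ge0$ be prescribed so that $\kappa_n=\theta_n-1+\alpha_n$ decreases to $0$. Under standard conditions on the other parameters, the algorithm converges strongly to a solution of every solvable problem in every 2-uniformly convex and uniformly smooth space if and only if $\kappa_n=O(\gamma_n^{1/2})$. For the subclass of $p$-uniformly smooth spaces, $1<p<2$, the exact condition is $\kappa_n=o(\gamma_n^{1/p-1/2})$. The counterexamples are inclusions with a unique solution, in renormings of $\ell_2$ that depend on the parameters and are arbitrarily close to the Hilbert norm.

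*2020 Mathematics Subject Classification.* 47H05, 47J25, 46B03, 46B20.

*Key words and phrases.* Tseng algorithm, over-relaxation, inertia, Halpern iteration, uniform smoothness, counterexample.

## 1. Introduction

Let $E$ be a 2-uniformly convex and uniformly smooth real Banach space with normalized duality map $J$. Let $A:E\to E^*$ be monotone and $L$-Lipschitz, let $B:E\to2^{E^*}$ be maximal monotone, and let $T:E\to E$ be relatively nonexpansive. We consider the problem

$$\text{find}\quad x\in\Omega:=(A+B)^{-1}0\cap F(T).\tag{1.1}$$

For $T=I$ in a Hilbert space, Tseng [15] solved (1.1) by adding a forward correction to the forward-backward step. Shehu [13] carried the method to the present class of spaces and obtained strong convergence by anchoring. Adamu et al. [1] then added relaxation, inertia and the map $T$. Given an anchor $u$ and points $x_0,x_1\in E$, their algorithm is

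$$\begin{cases}w_n=J^{-1}\big(Jx_n+\alpha_n(Jx_n-Jx_{n-1})\big),\\ y_n=(J+\lambda_nB)^{-1}(Jw_n-\lambda_nAw_n),\\ z_n=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Aw_n)\big),\\ u_n=J^{-1}\big(\beta_nJz_n+(1-\beta_n)JTz_n\big),\\ x_{n+1}=J^{-1}\big((1-\theta_n)Jw_n+\theta_n(\gamma_nJu+(1-\gamma_n)Ju_n)\big).\end{cases}\tag{1.2}$$

Their strong convergence theorems [1, Theorems 3.5 and 3.6] require $\theta_n\le1$. They also require that $\alpha_n$ be zero, or be reduced during the run so that $\sum\alpha_n\|Jx_n-Jx_{n-1}\|^2<\infty$. A related inertial Halpern method is studied in [11].

**Remark 1.1.** The experiments in [1, Sections 4.3 and 4.4] use $\theta_n=\frac{n+2}{n+1}>1$. The last line of (1.2) is then no longer a convex combination, and the proofs in [1] do not apply.

**Remark 1.2.** In Hilbert spaces, over-relaxation is well understood. See Eckstein and Bertsekas [8] for the proximal point algorithm, Attouch and Cabot [3] for its inertial version, Boţ et al. [7] for Tseng's method, and Yang et al. [19] for an anchored method. These analyses use the inner product. Zhang et al. [20] consider over-relaxed Bregman iterations in Banach spaces, but their statement for mirror-prox assumes that the residuals tend to zero. We know of no published result that identifies the admissible over-relaxation for (1.2).

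**Question.** How slowly may $\theta_n-1$ and $\alpha_n$ tend to zero, if they are fixed in advance and (1.2) is to converge strongly?

We answer this question when $\gamma_n\downarrow0$, $n\gamma_n$ is nondecreasing, $\theta_n\ge1$, $\alpha_n\geq0$, and

$$\kappa_n:=(\theta_n-1)+\alpha_n$$

decreases to zero. For the whole class of spaces in [1], the necessary and sufficient condition is $\kappa_n=O(\gamma_n^{1/2})$. For the subclass of $p$-uniformly smooth spaces, $1<p<2$, it is $\kappa_n=o(\gamma_n^{1/p-1/2})$. Thus, for $\gamma_n=\frac1{n+1}$ and $\alpha_n=0$, the choice $\theta_n=1+n^{-1/2}$ always works, whereas $\theta_n=1+n^{-0.49}$ can fail.

To prove necessity we write down an orbit first, and then construct a norm and an operator that generate it. This general strategy comes from convex interpolation [14], the extension of convex jets [4], and the counterexamples of Bolte and Pauwels [6]. The construction needed here is given in full.

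## 2. Preliminaries

Let $\mathcal E$ be the class of 2-uniformly convex and uniformly smooth real Banach spaces. For $1<p<2$, let $\mathcal E_p$ consist of those members of $\mathcal E$ that are $p$-uniformly smooth, that is, whose modulus of smoothness is $O(s^p)$. For example, $L_p\in\mathcal E_p$.

For $E\in\mathcal E$, put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. The following properties follow directly from this definition.

- **P1:** $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$ and $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.
- **P2:** $\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle$.
- **P3:** If $Jv=\beta Jy+(1-\beta)Jz$, then $\phi(x,v)=\beta[\phi(x,y)-\phi(v,y)]+(1-\beta)[\phi(x,z)-\phi(v,z)]$.

**Definition 2.1.** A map $T:E\to E$ is *relatively nonexpansive* if $F(T)\ne\emptyset$, if $\phi(x,Ty)\le\phi(x,y)$ for all $x\in F(T)$ and $y\in E$, and if $v_n\rightharpoonup v$ together with $\|v_n-Tv_n\|\to0$ implies $v\in F(T)$.

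**Definition 2.2.** A positive sequence $\{\gamma_n\}_{n\ge1}$ is *regular* if it is nonincreasing, tends to $0$, and $\{n\gamma_n\}$ is nondecreasing.

A regular sequence satisfies $\gamma_n\ge\gamma_1/n$ and $1\le\gamma_n/\gamma_{n+1}\le1+1/n$. The sequences $(n+1)^{-b}$ with $0<b\le1$ are regular.

**Lemma 2.1** ([16]). *For $E\in\mathcal E$ there are $\mu,\rho>0$ such that, for all $x,y\in E$ and $k\in E^*$,*

$$\mu\|x-y\|^2\le\phi(x,y),\qquad 0\le\|Jy+k\|^2-\|y\|^2-2\langle y,k\rangle\le\rho\|k\|^2 .$$

*In particular, by P1, $J^{-1}$ is Lipschitz.*

**Lemma 2.2** ([9, 18]). *A smooth Banach space is uniformly smooth if and only if $J$ is uniformly continuous on bounded sets, and if and only if its dual is uniformly convex. For $1<p<2$ and $q=p/(p-1)$, it is $p$-uniformly smooth if and only if $J$ is $(p-1)$-Hölder on bounded sets, and if and only if its dual has modulus of convexity of power type $q$.*

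**Lemma 2.3** ([2, 5, 10]). *For $E,A,B,T$ as in (1.1), the operator $A+B$ is maximal monotone and $\Omega$ is closed and convex. If $\Omega\neq\emptyset$, then $\phi(\cdot,u)$ has a unique minimizer $x=\Pi_\Omega u$ on $\Omega$, and $\langle z-x,Ju-Jx\rangle\le0$ for all $z\in\Omega$.*

**Lemma 2.4** ([17]). *Let $W_n\ge0$ and $W_{n+1}\le(1-\gamma_n)W_n+\gamma_nb_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $W_n\to0$.*

We measure the cost of an extrapolation of size $\kappa$ by the nondecreasing function

$$\Lambda_E(\kappa)=\sup\big\{\kappa^2\|Ja-Jb\|^2-\phi(a,b):\ \|a\|,\|b\|\le1\big\}.$$

By homogeneity,

$$\kappa^2\|Ja-Jb\|^2\le\phi(a,b)+\Lambda_E(\kappa)M^2\qquad\text{whenever }\|a\|,\|b\|\le M.\tag{2.1}$$

**Lemma 2.5.** *If $E\in\mathcal E$, then $\Lambda_E(\kappa)=o(\kappa^2)$ as $\kappa\to0$. If $E\in\mathcal E_p$, then $\Lambda_E(\kappa)=O(\kappa^{2p/(2-p)})$.*

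*Proof.* Let $\varpi$ be the modulus of continuity of $J$ on the ball of radius $2$. Let $\|a\|,\|b\|\le1$ and $D=\|Ja-Jb\|\le2$. For $\|h\|\le s\le1$, P2 and P1 give

$$0\le\phi(a+h,b)\le2s\varpi(s)+\phi(a,b)+2\langle h,Ja-Jb\rangle .$$

Hence $\phi(a,b)\ge2s(D-\varpi(s))$. For small $\kappa$, take $s=\kappa^2D$. Then $\kappa^2D^2-\phi(a,b)$ can be positive only if $D<2\varpi(\kappa^2D)$. Therefore $\Lambda_E(\kappa)\le4\kappa^2\varpi(2\kappa^2)^2=o(\kappa^2)$.

If $\varpi(s)\le Cs^{p-1}$, the same restriction gives $D^{2-p}\le2C\kappa^{2p-2}$, and so $\kappa^2D^2=O(\kappa^{2p/(2-p)})$. $\square$

## 3. Main results

We use the following conditions.

- **(C1)** $A,B,T$ are as in (1.1), and $\Omega\ne\emptyset$.
- **(C2)** $0<\inf\lambda_n\le\sup\lambda_n<\frac{\sqrt\mu}{\sqrt\rho L}$ and $0<\inf\beta_n\le\sup\beta_n<1$.
- **(C3)** $\{\gamma_n\}\subset(0,1)$ is nonincreasing, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Moreover, $\theta_n\ge1$, $\alpha_n\ge0$ and $\kappa_n\to0$.

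### 3.1. Convergence of the over-relaxed inertial algorithm

**Theorem 3.1.** *Let $E\in\mathcal E$, assume (C1)–(C3), and suppose that*

$$\Lambda_E(K\kappa_n)=o(\gamma_n)\quad\text{for every }K>0.\tag{3.1}$$

*Then, for all $u,x_0,x_1\in E$, the sequence generated by (1.2) converges strongly to $\Pi_\Omega u$. Condition (3.1) holds if $\kappa_n=O(\gamma_n^{1/2})$. It also holds if $E\in\mathcal E_p$ and $\kappa_n=o(\gamma_n^{1/p-1/2})$.*

*Proof.* The last two assertions follow from Lemma 2.5. Throughout the proof, $n$ is sufficiently large, and $c,C$ are positive constants independent of $n$ that may change from line to line.

Put $x=\Pi_\Omega u$ and $\Phi(\xi)=\phi(x,J^{-1}\xi)$. By Lemma 2.1,

$$0\le\Phi(Jy+k)-\phi(x,y)-2\langle y-x,k\rangle\le\rho\|k\|^2.\tag{3.2}$$

**Step 1. The inner steps.** Set

$$d_n=Jw_n-Ju_n,\qquad R_n=\phi(y_n,w_n)+\phi(u_n,z_n)+\phi(u_n,Tz_n).$$

We have $Jw_n-Jz_n\in\lambda_n(A+B)y_n$, so $\langle y_n-x,Jw_n-Jz_n\rangle\ge0$. As in [1, 13], P2 and (3.2) with $y=y_n$ and $k=Jz_n-Jy_n$ then give

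$$\phi(x,z_n)\le\phi(x,w_n)-\Big(1-\frac{\rho\lambda_n^2L^2}{\mu}\Big)\phi(y_n,w_n).$$

By P3, relative nonexpansiveness and (C2),

$$\phi(x,u_n)\le\phi(x,w_n)-cR_n.\tag{3.3}$$

Since $\|Jz_n-Jy_n\|\le C\|y_n-w_n\|$, Lemma 2.1 also yields

$$\operatorname{diam}\{w_n,y_n,z_n,u_n,Tz_n\}\le C\sqrt{R_n},\qquad \|d_n\|\le C\|Jy_n-Jw_n\|+\|Ju_n-Jz_n\|.\tag{3.4}$$

**Step 2. A Lyapunov inequality.** We use the weights of Attouch and Cabot [3],

$$\pi_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots=1+\alpha_{n+1}\pi_{n+1}.$$

They satisfy $\pi_n=1+O(\kappa_{n+1})$. Define

$$\zeta_n=Jx_n+\alpha_n\pi_n(Jx_n-Jx_{n-1}),\qquad s_n=\alpha_n\|Jx_n-Jx_{n-1}\|,\qquad W_n=\Phi(\zeta_n)+s_n^2 .$$

Then $\|\zeta_n-Jw_n\|=(\pi_n-1)s_n$. By P1, (3.3) and (3.4), all five points in (3.4) have norm at most $C\sqrt{1+W_n}$. Hence $h_n:=\theta_n\gamma_n(Ju-Ju_n)$ satisfies $\|h_n\|^2\le C\gamma_n^2(1+W_n)$.

The last line of (1.2) reads $Jx_{n+1}=Jw_n-\theta_nd_n+h_n$. Consequently,

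$$\zeta_{n+1}=\zeta_n+\pi_n(Jx_{n+1}-Jw_n)=Ju_n+k_n+\pi_nh_n,$$

where $k_n=(\zeta_n-Jw_n)-(\pi_n\theta_n-1)d_n$. With $\bar\kappa_n=\max\{\kappa_n,\kappa_{n+1},\sqrt{\gamma_n}\}$, we have

$$\|k_n\|+s_{n+1}\le C\bar\kappa_n\big(s_n+\|d_n\|+\|h_n\|\big).\tag{3.5}$$

Apply the left inequality in (3.2) twice at $y=w_n$. Since $\pi_n\theta_n\ge1$, (3.3) gives

$$\begin{aligned}2\langle w_n-x,k_n\rangle&\le\Phi(\zeta_n)-\phi(x,w_n)+(\pi_n\theta_n-1)\big(\phi(x,u_n)-\phi(x,w_n)\big)\\&\le\Phi(\zeta_n)-\phi(x,w_n).\end{aligned}$$

The right inequality in (3.2) at $y=u_n$, together with (3.3), now gives

$$\Phi(\zeta_{n+1})\le\Phi(\zeta_n)-cR_n+2\|u_n-w_n\|\|k_n\|+2\pi_n\langle u_n-x,h_n\rangle+\rho\|k_n+\pi_nh_n\|^2.\tag{3.6}$$

By (3.4), the third term on the right is at most $\frac c2R_n+C\|k_n\|^2$.

Put $b_n=2\pi_n\theta_n\langle u_n-x,Ju-Jx\rangle$. By P1,

$$2\pi_n\langle u_n-x,h_n\rangle\le\gamma_nb_n-\gamma_n\phi(x,u_n).$$

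Also, (3.2) at $y=u_n$ and Lemma 2.1 give $W_n\le C(\phi(x,u_n)+s_n^2+\|d_n\|^2)$. Insert these estimates in (3.6), add $s_{n+1}^2$, and use (3.5). We obtain

$$W_{n+1}\le(1-c\gamma_n)W_n-s_n^2-cR_n+\gamma_nb_n+C\bar\kappa_n^2\big(s_n^2+\|d_n\|^2\big)+C\gamma_n^2(1+W_n).$$

The term $C\bar\kappa_n^2s_n^2$ is absorbed by $-s_n^2$. By (3.4) and (2.1), there is a constant $K$ such that

$$C\bar\kappa_n^2\|d_n\|^2\le\tfrac c2R_n+K\Lambda_E(K\bar\kappa_n)(1+W_n).$$

Condition (3.1), the inequality $\gamma_{n+1}\le\gamma_n$ and Lemma 2.5 show that $\Lambda_E(K\bar\kappa_n)=o(\gamma_n)$. After decreasing $c$, we arrive at

$$W_{n+1}\le(1-c\gamma_n)W_n+\gamma_n\Big(b_n-\frac{cR_n}{\gamma_n}+o(1)\Big).\tag{3.7}$$

**Step 3. Convergence.** Since $|b_n|\le C\sqrt{1+W_n}$, (3.7) implies $W_{n+1}\le(1-\frac c2\gamma_n)W_n+C\gamma_n$. Thus $\{W_n\}$, $\{b_n\}$ and $\{u_n\}$ are bounded.

We finish with a standard subsequence argument (compare [12]). Suppose that $b_n-cR_n/\gamma_n\ge\delta>0$ along a subsequence. Then $R_n\to0$ along it, and we may assume that $u_n\rightharpoonup z$. By (3.4), along this subsequence,

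$$y_n\rightharpoonup z,\qquad z_n\rightharpoonup z,\qquad \|z_n-Tz_n\|\to0,\qquad\|w_n-z_n\|\to0.$$

Hence $z\in F(T)$. The elements $\lambda_n^{-1}(Jw_n-Jz_n)\in(A+B)y_n$ tend to $0$ in norm, so maximal monotonicity gives $0\in(A+B)z$. By Lemma 2.3, $\limsup b_n\le0$ along the subsequence, a contradiction.

Lemma 2.4 applied to (3.7) now gives $W_n\to0$. Therefore $J^{-1}\zeta_n\to x$ and $\|\zeta_n-Jx_n\|=\pi_ns_n\to0$, so $x_n\to x$. $\square$

### 3.2. Failure beyond the threshold

In this subsection $|\cdot|$ denotes the usual norm of $\ell_2$.

**Theorem 3.2.** *Assume (C3), with $\{\gamma_n\}$ regular and $\{\kappa_n\}$ nonincreasing. Suppose that either*

*(a) $\limsup\kappa_n/\gamma_n^{1/2}=\infty$, or*

*(b) $1<p<2$ and $\limsup\kappa_n/\gamma_n^{1/p-1/2}>0$.*

*Let $\varepsilon\in(0,1)$ and $\lambda>0$. Then there exist:*

- *a norm on $\ell_2$ with $|y|^2\le\|y\|^2\le(1+4\varepsilon)|y|^2$, such that $E=(\ell_2,\|\cdot\|)$ belongs to $\mathcal E$ in case (a) and to $\mathcal E_p$ in case (b);*
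- *a maximal monotone operator $B:E\to2^{E^*}$ with exactly one zero $u$;*
- *points $x_0,x_1\in E$;*

*such that (1.2), with $A=0$, $T=I$, $\lambda_n=\lambda$ and anchor $u$, satisfies $\limsup\|x_n-u\|>0$.*

*Proof.* We identify $E^*$ with $\ell_2$ through the usual inner product, and write $t_n=\theta_n-1$. To any sequence $\{\xi_n\}_{n\ge0}$ we associate, for $n\ge1$,

$$\omega_n=\xi_n+\alpha_n(\xi_n-\xi_{n-1}),\qquad\eta_n=\frac{\xi_{n+1}+t_n\omega_n}{\theta_n(1-\gamma_n)},\qquad d_n=\omega_n-\eta_n.\tag{3.8}$$

When $A=0$ and $T=I$, we have $u_n=z_n=y_n$ in (1.2). Hence $x_n=J^{-1}(Ju+\xi_n)$ is an orbit of (1.2) provided that

$$d_n\in\lambda By_n\quad\text{for all }n\ge1,\qquad\text{where }y_n=J^{-1}(Ju+\eta_n).\tag{3.9}$$

Label an orthonormal basis of $\ell_2$ as $\{e_j\}_{j\ge0}\cup\{f_j\}_{j\ge0}$. We shall take $\xi_n=\xi_n^0+\xi_n^1+\xi_n^2+\xi_n^3$, with mutually orthogonal components:

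- $\xi^0_n\in\mathbb Re_0$ accounts for the homogeneity of the norm;
- $\xi_n^1\in\operatorname{span}\{e_j\}_{j\ge1}$ is a small motion that creates slack in the monotonicity inequalities;
- $\xi_n^2\in\operatorname{span}\{f_j\}_{j\ge1}$ uses this slack to make excursions of fixed size;
- $\xi_n^3\in\mathbb Rf_0$ takes care of finitely many initial steps.

Superscripts on $\omega_n,\eta_n,d_n$ refer to the corresponding components in (3.8).

**Step 1. Choice of scales.** We first find a regular sequence $\{\bar a_n\}$ and a convex function $\chi:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that

$$\chi(\bar a_n^2)=O(\gamma_n),\qquad\tau_n:=\frac{\sqrt{\gamma_n}}{\bar a_n}\to0,\qquad\kappa_n\ge16\tau_n\ \text{ for infinitely many }n.\tag{3.10}$$

In case (b), let $q=p/(p-1)$, $\chi(s)=s^{q/2}$ and $\bar a_n=K\gamma_n^{1/q}$ with $K$ large.

In case (a), choose $n_k\uparrow\infty$ with $\sqrt{\gamma_{n_k}}/\kappa_{n_k}\to0$. The sequence $b_n=\sup\{16\sqrt{\gamma_{n_k}}/\kappa_{n_k}:n_k\ge n\}$ decreases to $0$. Put

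$$\bar a_n=\gamma_n^{1/4}+\frac1n\sum_{j=1}^nb_j,\qquad\chi(s)=\sum_{j\ge1}2^{-j}\gamma_j\max\{s-\bar a_j^2,0\}.$$

Then $\{\bar a_n\}$ is regular, $\bar a_n\ge b_n$, $\tau_n\le\gamma_n^{1/4}$ and $\chi(\bar a_n^2)\le\bar a_1^2\gamma_n$. This proves (3.10).

The sequence $\sqrt n\,\tau_n$ is nondecreasing. Suppose that $\kappa_m\ge16\tau_m$ with $m\ge12$, and let $M=\lfloor m/3\rfloor\geq m/4$. For $M\le n\le3M$ we then have $\kappa_n\ge\kappa_m\ge8\tau_n$. Thus there are integers $M_k$, $k\geq1$, with $M_{k+1}>3M_k$ and

$$\kappa_n\ge8\tau_n\qquad(M_k\le n\le3M_k).$$

We let the amplitude of the small motion decay when $\kappa_n$ is small and recover when it is large. Set $r_1=1$ and

$$r_{n+1}=\begin{cases}\min\{1,r_n\exp(3\tau_n)\},&\kappa_n\ge8\tau_n,\\ r_n\exp(-\tau_n),&\kappa_n<8\tau_n.\end{cases}$$

For $M=M_k$, monotonicity of $\sqrt n\,\tau_n$ gives

$$\sum_{n<M}\tau_n\le2M\tau_M<\frac{3M\tau_M}{\sqrt2}\le3\sum_{M\le n<2M}\tau_n .$$

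Therefore

$$r_n=1\qquad(2M_k\le n\le3M_k).\tag{3.11}$$

Put $\nu_n=\log(r_n/r_{n+1})\in[-3\tau_n,\tau_n]$ and $\delta_n=\kappa_n+2\nu_n$. Considering the two cases in the definition of $r_{n+1}$, we find

$$\delta_n\ge2\tau_n,\qquad\delta_n\ge\kappa_n/4,\qquad\delta_n\to0.$$

In particular, $\alpha_n,t_n,\nu_n$ are $O(\delta_n)$, whereas $\gamma_n$ and $1/n$ are $o(\delta_n)$. Finally, define

$$a_n=r_n\bar a_n,\qquad v_n=\tfrac1{12}\tau_na_ne_n,\qquad P_n=\langle v_n,a_ne_n\rangle,\qquad Q_n=\tau_nP_n=\tfrac1{12}r_n^2\gamma_n .$$

Regularity gives $a_{n+1}/a_n\to1$ and $Q_{n+1}/Q_n\to1$. Moreover,

$$P_{n+1}=\big(1-2\nu_n+o(\delta_n)\big)P_n,\qquad|v_n|^2=\tfrac1{12}Q_n,\qquad P_n^2=o(Q_n),\qquad\chi(a_n^2)=O(Q_n).\tag{3.12}$$

The last estimate uses $\chi(r_n^2\bar a_n^2)\le r_n^2\chi(\bar a_n^2)$.

**Step 2. The small motion.** Let $\sigma_n=\alpha_n-\frac23\delta_n$, so that

$$\sigma_n+t_n+2\nu_n=\tfrac13\delta_n.\tag{3.13}$$

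Put $\xi_0^1=\xi_1^1=0$ and

$$\xi_{n+1}^1=(1+\sigma_n)a_ne_n+a_{n+1}e_{n+1}\qquad(n\ge1).$$

Substitution in (3.8) gives the following coefficients, each with an error $o(\delta_n)$. All other coefficients are exactly zero.

| | $a_{n-2}e_{n-2}$ | $a_{n-1}e_{n-1}$ | $a_ne_n$ | $a_{n+1}e_{n+1}$ |
|---|---|---|---|---|
| $\omega_n^1$ | $-\alpha_n$ | $1+\sigma_{n-1}$ | $1+\alpha_n$ | $0$ |
| $\eta_n^1$ | $0$ | $t_n$ | $1+\sigma_n$ | $1-t_n$ |
| $d_n^1$ | $-\alpha_n$ | $1+\sigma_{n-1}-t_n$ | $\frac23\delta_n$ | $-1+t_n$ |

Let $g_n=\eta_n^1-v_n$, and set $v_\infty=d^1_\infty=0$ and $Q_\infty=0$.

**Claim.** If $N$ is large enough, then for all distinct $m,n\ge N$,

$$\langle v_n-v_m,d_n^1-d_m^1\rangle\ge\tfrac12(Q_n+Q_m),\tag{3.14}$$

$$D_{mn}:=\tfrac16(P_m-P_n)+\langle v_n-v_m,g_n\rangle\ge\tfrac1{10}(Q_n+Q_m).\tag{3.15}$$

Inequality (3.14) also holds for $m=\infty$.

*Proof of claim.* The table gives $\langle v_n,d_n^1\rangle=(\frac23+o(1))\delta_nP_n$. For $m>n$, consider the cross term $\langle v_n,d_m^1\rangle+\langle v_m,d_n^1\rangle$. It vanishes if $m\ge n+3$. If $m=n+2$, it equals $(-\alpha_m+o(\delta_m))P_n$. If $m=n+1$, then by (3.12) and (3.13) it equals

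$$\big(\tfrac13\delta_n-t_{n+1}+o(\delta_n+\delta_{n+1})\big)P_n .$$

In each case, the left side of (3.14) is at least $\frac14(\delta_nP_n+\delta_mP_m)$ for large $N$, with the second summand omitted if $m=\infty$. Since $\delta_n\ge2\tau_n$, this proves (3.14).

If $m\notin\{n,n+1\}$, then $\langle v_n-v_m,g_n\rangle=(1+o(1))P_n$, uniformly in $m$. Thus $D_{mn}\ge\frac16(P_m+P_n)$, which implies (3.15). For $m=n+1$, (3.12), (3.13) and $2\nu_n\le\delta_n$ give

$$D_{n+1,n}=\big(-\tfrac13\nu_n+\tfrac13\delta_n+o(\delta_n)\big)P_n-\tfrac1{12}Q_n\ge\big(\tfrac16-o(1)\big)\delta_nP_n-\tfrac1{12}Q_n .$$

This is at least $(\frac14-o(1))Q_n$. Since $Q_{n+1}/Q_n\to1$, the claim follows.

**Step 3. The norm.** Let $H$ be the closed span of $\{e_j\}_{j\ge0}$. For $n\ge N$, put

$$c_n=1+\frac{\varepsilon P_n}6,\qquad\hat y_n=\frac{e_0+\varepsilon v_n}{c_n},\qquad\hat g_n=\Big(c_n-\frac{\varepsilon\langle v_n,g_n\rangle}{c_n}\Big)e_0+\frac{g_n}{c_n}.$$

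Then $\langle\hat y_n,\hat g_n\rangle=1$. For $m\ne n$,

$$c_m\big(1-\langle\hat y_m,\hat g_n\rangle\big)=c_m-c_n+\frac{\varepsilon\langle v_n-v_m,g_n\rangle}{c_n}=\varepsilon\big(D_{mn}+O(P_n^2)\big).$$

We also have $D_{mn}=O(P_m+P_n)$, $P_n=o(a_n)$ and $|\hat g_n-e_0|=(\sqrt2+o(1))a_n$. By (3.12) and (3.15), after increasing $N$ we have $|\hat g_n|\le2$ and

$$0\le\langle\hat y_m,\hat g_n\rangle\le1-\tfrac\varepsilon{12}(Q_m+Q_n),\qquad\big|\hat g_n-\langle\hat y_m,\hat g_n\rangle\hat g_m\big|\le4\max\{a_m,a_n\}\tag{3.16}$$

for all distinct $m,n\ge N$. From now on $N$ is fixed.

By (3.12), we can choose $c>0$ with $c\chi(a_n^2)\le\frac\varepsilon{12}Q_n$ for all $n$. For $g\in H$ and $m\geq N$, define

$$G_m(g)=\langle\hat y_m,g\rangle^2+c\,\chi\Big(\tfrac1{16}\big|g-\langle\hat y_m,g\rangle\hat g_m\big|^2\Big),$$

and let

$$\mathcal K=\{g\in H:\ |g|\le2,\ G_m(g)\le1\text{ for all }m\ge N\}.$$

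The set $\mathcal K$ is closed, convex and symmetric. By (3.16) and $G_n(\hat g_n)=1$, it contains every $\hat g_n$.

We check that $\mathcal K$ is uniformly convex. Let $G$ be $|\cdot|^2/4$ or one of the functions $G_m$. These functions have a common Lipschitz constant $L_0\ge1$ on the ball of radius $3$, so $\mathcal K$ is a neighbourhood of $0$. Since $\chi$ is convex and superadditive, the parallelogram law gives

$$G\Big(\frac{g+g'}2\Big)+G\Big(\frac{g-g'}2\Big)\le\frac{G(g)+G(g')}2.$$

For each $h\in H$, either $|\langle\hat y_m,h\rangle|\ge|h|/4$ or $|h-\langle\hat y_m,h\rangle\hat g_m|\ge|h|/2$. Hence

$$G(h)\ge\psi(|h|),\qquad\text{where }\psi(s)=\min\{s^2/16,\ c\chi(s^2/64)\}.$$

Consequently, for $g,g'\in\mathcal K$, the set $\mathcal K$ contains the ball of radius $\psi(|g-g'|/2)/L_0$ about $(g+g')/2$. So $\mathcal K$ is the unit ball of an equivalent uniformly convex norm. In case (b), its modulus of convexity has power type $q$.

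By Lemma 2.2, the dual norm $\mathcal N(y)=\max_{g\in\mathcal K}\langle y,g\rangle$ is uniformly smooth, and it is $p$-uniformly smooth in case (b). Let $y_H$ be the orthogonal projection of $y\in\ell_2$ onto $H$, and define

$$\|y\|^2=|y|^2+\varepsilon\mathcal N(y_H)^2 .$$

The asserted bounds on this norm follow from $\mathcal N\le2|\cdot|$. The norm is 2-uniformly convex because $\|\cdot\|^2-|\cdot|^2$ is convex. It has the required smoothness by Lemma 2.2, since $J$ is the gradient of $\frac12\|\cdot\|^2$. The map $J$ acts separately on $H$ and $H^\perp$, and it is the identity on $H^\perp$.

Put $u=\varepsilon^{-1}e_0$, so that $u+v_n=\varepsilon^{-1}c_n\hat y_n$. The maximum defining $\mathcal N(\hat y_n)$ equals $1$ and is attained at $\hat g_n$. Thus $\nabla\mathcal N(\hat y_n)=\hat g_n$, and

$$J(u+v_n)=u+v_n+c_n\hat g_n .$$

Letting $n\to\infty$ gives $Ju=u+e_0$. Hence

$$J(u+v_n)=Ju+\eta_n^1+j_ne_0\qquad(n\ge N)\tag{3.17}$$

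for some real numbers $j_n\to0$.

Set $\xi_n^0=0$ for $n\le N$, and define recursively

$$\xi_{n+1}^0=\theta_n(1-\gamma_n)j_ne_0-t_n\omega_n^0\qquad(n\ge N).$$

Then $\eta_n^0=j_ne_0$ for $n\ge N$. The sequence $\{\xi^0_n\}$ is bounded because $t_n,\alpha_n\to0$.

**Step 4. The excursions.** Let $h>0$ be small. Set

$$\xi_n^2=\frac h{M_k}\min\{n-2M_k,\ 3M_k-n\}\,f_k\qquad(2M_k\le n\le3M_k),$$

and $\xi_n^2=0$ for all other $n$. Outside these intervals, $\eta_n^2=d_n^2=0$. Inside them, $1/M_k\le3\gamma_n/\gamma_1$, and $\gamma_n=12Q_n$ by (3.11). Since

$$d_n^2=\frac{(1-\theta_n\gamma_n)\omega_n^2-\xi_{n+1}^2}{\theta_n(1-\gamma_n)},$$

we obtain $|\eta_n^2|\le Ch$ and $|d_n^2|\le ChQ_n$ for all $n$, with $C$ independent of $h$. Fix $h$ so small that

$$|\langle\eta_n^2-\eta_m^2,d_n^2-d_m^2\rangle|\le\tfrac14(Q_n+Q_m)\tag{3.18}$$

for all $m,n\le\infty$, where $\eta^2_\infty=d^2_\infty=0$.

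**Step 5. The initial steps.** For $R>0$ and $s\in(0,1)$, put

$$\xi_0^3=\xi_1^3=Rf_0,\qquad\xi_{n+1}^3=\big(\theta_n(1-\gamma_n)s-t_n\big)\omega_n^3 .$$

Then $\eta_n^3=s\omega_n^3$ and $d_n^3=(1-s)\omega_n^3$. By induction, $\omega_n^3=RF_n(s)f_0$, where $F_n$ is a polynomial of degree exactly $n-1$.

Fix $s$ outside the countable set of roots of the polynomials $F_n$ and $F_n-F_m$, $m\ne n$. The multiplier in the recursion tends to $s<1$, and $\alpha_n\to0$. Hence $F_n(s)\to0=:F_\infty(s)$. It follows that

$$\inf\{|F_n(s)-F_m(s)|:\ 1\le n<N,\ 1\le m\le\infty,\ m\ne n\}>0.\tag{3.19}$$

**Step 6. The operator.** Let $\xi_n$ be the sum of the four components. Define $d_n$ and $y_n$ by the formulas in (3.8) and (3.9), and put $(y_\infty,d_\infty)=(u,0)$. By (3.17),

$$y_n=u+v_n+\eta_n^2+\eta_n^3\qquad(n\ge N).$$

Each vector $v_n+\eta_n^2$ involves at most two basis vectors, and each basis vector occurs for only finitely many $n$. We can therefore choose a diagonal operator $S$ with entries in $(0,1]$ such that $Sf_0=(1-s)f_0$ and

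$$\langle v_n+\eta_n^2,\ S(v_n+\eta_n^2)\rangle\le\tfrac18Q_n\qquad(n\ge N).\tag{3.20}$$

We show that, for $R$ large, the set

$$\Gamma=\big\{\big(y_n,\ d_n-S(y_n-u)\big):\ 1\le n\le\infty\big\}$$

is monotone. For $m\neq n$, the $f_0$ coordinate contributes

$$s(1-s)^2R^2\big(F_n(s)-F_m(s)\big)^2\ge0$$

to the pairing $\langle y_n-y_m,\ d_n-d_m-S(y_n-y_m)\rangle$.

*Case 1: $m,n\ge N$.* The vector $y_n-y_m$ has no $e_0$ component. By (3.14), (3.18) and (3.20), the coordinates other than $f_0$ contribute at least $(\frac12-\frac14-\frac14)(Q_n+Q_m)=0$.

*Case 2: $\min\{m,n\}<N$.* The contribution of the coordinates other than $f_0$ is bounded uniformly in $m,n$ and does not depend on $R$. By (3.19), a single large $R$ makes all these pairings nonnegative.

By Zorn's lemma, $\Gamma$ is contained in the graph of a maximal monotone operator $B_0$. Put

$$By=\lambda^{-1}\big(B_0y+S(y-u)\big).$$

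This operator is maximal monotone by Lemma 2.3. It is strictly monotone and $0\in Bu$, so $u$ is its only zero.

By construction, (3.9) holds. Hence $x_n=J^{-1}(Ju+\xi_n)$ is the orbit of (1.2) from $x_0,x_1$. The component of $x_n-u$ in the closed span of $\{f_j\}_{j\ge1}$ is $\xi_n^2$. Therefore $\limsup\|x_n-u\|\ge h/2>0$. $\square$

### 3.3. Corollaries

Call $(\theta_n,\alpha_n,\gamma_n)$ *admissible* for a class of spaces if (1.2) converges strongly to a point of $\Omega$ for every space in the class, all data satisfying (C1) and (C2), and all $u,x_0,x_1$.

**Corollary 3.3.** *Assume (C3), with $\{\gamma_n\}$ regular and $\{\kappa_n\}$ nonincreasing.*

1. *The parameters are admissible for $\mathcal E$ if and only if $\kappa_n=O(\gamma_n^{1/2})$.*
2. *For $1<p<2$, they are admissible for $\mathcal E_p$ if and only if $\kappa_n=o(\gamma_n^{1/p-1/2})$.*

*Proof.* Sufficiency is Theorem 3.1, and necessity is Theorem 3.2. The counterexample satisfies (C2) with $\beta_n=\frac12$, because $A=0$ is $L$-Lipschitz for every $L>0$. $\square$

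Taking $\alpha_n=0$ gives, under the same assumptions, the exact over-relaxation for the algorithm of [1, Theorem 3.5]. Taking $\theta_n=1$ gives the exact prescribed inertia. Since the counterexamples have $A=0$ and $T=I$, the same thresholds hold for the anchored proximal point algorithm.

## 4. Applications and illustrations

### 4.1. Polynomial schedules

Let $\gamma_n=(n+1)^{-b}$ with $0<b\le1$, and let $\kappa_n=c(n+1)^{-a}$ with $a,c>0$. Corollary 3.3 gives the first two rows below. The third follows from Theorem 3.1, since in a Hilbert space $\Lambda_E(\kappa)=0$ for $\kappa\le1$.

| Class of spaces | Admissible exponents |
|---|---|
| $\mathcal E$ | exactly $a\ge b/2$ |
| $\mathcal E_p$, $1<p<2$ | exactly $a>b\left(\frac1p-\frac12\right)$ |
| Hilbert spaces | all $a>0$ |

At the critical exponent, every $c>0$ is admissible for $\mathcal E$, while no $c>0$ is admissible for $\mathcal E_p$.

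### 4.2. The relaxation used by Adamu et al.

For $\theta_n=\frac{n+2}{n+1}$ and $\alpha_n=0$, we have $\kappa_n=\frac1{n+1}$. This is $O(\gamma_n^{1/2})$ for every regular $\{\gamma_n\}\subset(0,1)$, so this relaxation is admissible for $\mathcal E$ with any such anchoring. The experiments in [1] also take $\gamma_n=(n+1)^{-2}$ and $\beta_n=1$. These two choices lie outside our assumptions.

### 4.3. Discussion and conclusion

**Discussion.**

- The thresholds are exact for the classes $\mathcal E$ and $\mathcal E_p$. The space and the operator in Theorem 3.2 depend on the parameters. In a particular space such as $L_p$, we assert only sufficiency.
- Monotonicity of $\{\kappa_n\}$ and of $\{n\gamma_n\}$ is used only for necessity. Theorem 3.1 needs neither.

**Conclusion.** The restriction $\theta_n\le1$ in [1] can be lifted, and inertia can be prescribed without monitoring the iterates. For regular anchoring and monotonically vanishing extrapolation, the two effects together may be of order $\sqrt{\gamma_n}$ throughout $\mathcal E$, and no larger. Beyond this order the algorithm can fail even when the norm is almost Hilbertian, the solution is unique, and the anchor is the solution itself.
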